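# Budgeted Bandit Problems with No Memory Beyond the Ledger

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted bandit algorithm keeps a ledger of two numbers: the total reward earned and the total cost spent. We ask how well one can do if the next arm must be a function of these two numbers alone, with no statistic of any individual arm and no record of which arm was pulled. For $K$ arms, budget $B$ and expected costs at least $\lambda$, we show that the minimax regret of such algorithms is $\Theta(\lambda^{-1}\min\{B,\sqrt{KB\log K}\})$. The upper bound is attained by a deterministic rule that computes one index for the whole account and reads off an arm modulo $K$. The lower bound, including its logarithm, holds on fixed instances with constant gaps. For budgeted linear bandits in a fixed dimension $d\ge3$, the minimax regret is $\Theta(B^{d/(d+2)}(\log B)^{2/(d+2)})$.

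**Keywords:** Budgeted Multi-armed Bandit, Budgeted Linear Bandit, Memoryless Policy, Minimax Regret

## 1. Introduction

In a budgeted bandit problem, each pull of an arm yields a random reward and incurs a random cost, and the agent collects as much reward as it can until a budget $B$ is used up. Xia et al. (2015) study this problem with continuous costs. They propose Budget-UCB for $K$ arms and Budget-CB for linear bandits, and obtain distribution dependent regret bounds of order $\log B$ and $\log^2B$.

Both algorithms keep two kinds of records. The first is statistical: three numbers per arm, or a design matrix and two regression vectors. The second is bookkeeping: the accumulated cost, which decides when to stop, and the accumulated reward, which is returned at the end. We call this pair of totals the *ledger*. When the distributions are known, the ledger is all that an optimal policy needs, since only the remaining budget matters.

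In this paper, we ask whether the ledger is also enough for learning. Think of an advertiser whose bidding rule is stateless and is shown only the campaign's spend and revenue to date. The rule cannot attribute any revenue to any bid. It sees neither its previous bid nor the previous outcome. Nor can it write to the ledger, which changes only through noisy outcomes with unknown means. It is not obvious that even sublinear regret is possible. We determine the optimal regret of such *ledger algorithms* in both settings of Xia et al. (2015).

For multi-armed bandits, very little is lost in the worst case. Our algorithm, Ledger-UCB, computes an optimistic reward-to-cost ratio of the whole account, rounds it to a grid, and takes the grid position modulo $K$ as the arm. Its regret is at most $64\lambda^{-1}\sqrt{KB\log(eK)}$. We prove a matching lower bound on fixed instances where Budget-UCB has logarithmic regret.

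For linear bandits, much more is lost. Running Ledger-UCB on a suitable finite set of arms gives regret $O(B^{d/(d+2)}(\log B)^{2/(d+2)})$, and no ledger algorithm has a better worst-case rate. The exponent tends to one as the dimension grows.

The lower bounds cannot come from the usual argument that two instances are hard to distinguish, because our instances are easy to distinguish. The obstacle is that a position of the ledger prescribes only one arm, so the $K$ candidates for the best arm must share the positions of small regret. Noise spreads the ledger out, and the agent can correct it in one direction only, by losing. We measure this effect with a potential function whose increments are exactly sums of Bernoulli log-moment generating functions.

To summarize, our contributions are: (1) the minimax regret of ledger algorithms for budgeted multi-armed bandits, up to absolute constants, jointly in $K$, $B$ and $\lambda$; (2) the corresponding rate in $B$ for budgeted linear bandits, including the power of the logarithm. To our knowledge, both are new even for unit costs.

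Section 2 reviews related work. Sections 3 and 4 treat multi-armed and linear bandits, and Section 5 concludes.

## 2. Related Work

The relevant literature falls into three categories.

The first studies budgets with unrestricted memory. Logarithmic regret is obtained by Tran-Thanh et al. (2012) for fixed costs, Ding et al. (2013) for discrete costs, and Xia et al. (2015) for continuous costs. Badanidiyuru et al. (2013) prove the distribution free bound $\tilde O(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$, and Agrawal and Devanur (2016) treat linear models. For unit costs, the minimax regret is $\Theta(\sqrt{KB})$ when $B\ge K$ (Auer et al., 2002; Audibert and Bubeck, 2009).

The second limits the size of the memory. It includes the finite-state rules of Cover and Hellman (1970) and the non-recalling policies of Herschkorn et al. (1996). The closest results to ours are those of Liau et al. (2018), who obtain logarithmic regret with $O(1)$ words, and of Agarwal et al. (2022) and He et al. (2024), who obtain nearly minimax regret while storing a constant number of arms. Lyu and Huang (2026) work with one bit and encode further information in batch lengths. In all these works the learner decides what is stored. A ledger algorithm has no such control, so their algorithms do not apply. Their lower bounds do not apply either, since the ledger has infinitely many states and every arm is always available.

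The third studies rules driven by aggregate payoffs. Strategies that depend on the average payoff go back to Blackwell (1956) and Smale (1980), for known games. Choosing a coin by the capital modulo an integer is the device behind Parrondo's games (Harmer and Abbott, 1999). Keeping an action while it meets an aspiration level, which is raised from time to time, is the idea of Gilboa and Schmeidler (1996), whose agent keeps a record for each action. Ledger-UCB combines these ideas, and its confidence levels depend on the fraction of budget spent as in Audibert and Bubeck (2009). Our lower bound is inspired by delays in queues in series (Glynn and Whitt, 1991), and its potential is a distorted expectation in the sense of Yaari (1987).

## 3. Budgeted Multi-armed Bandits with Only a Ledger

### 3.1. Problem Formulation of Ledger Algorithms

There are $K\ge2$ arms. A pull of arm $i$ produces a reward-cost pair in $[0,1]^2$, drawn independently of the past from an unknown distribution with means $(\mu_i^r,\mu_i^c)$. The distribution may be continuous or discrete, and the two coordinates may be dependent. The agent knows the budget $B\ge1$ and a number $\lambda\in(0,1]$ with $\mu_i^c\ge\lambda$ for all $i$.

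Let $a_t$ be the arm pulled at round $t$, and let $R_t$ and $C_t$ be the total reward and cost after $t$ rounds. As in Xia et al. (2015), play stops at $T=\min\{t:C_t>B\}$, and

$$\mathrm{Regret}=R^*-\mathbb E[R_T],$$

where $R^*$ is the optimal expected reward of an unrestricted algorithm that knows the distributions.

A **ledger algorithm** is a measurable rule

$$a_{t+1}=\pi(R_t,C_t),$$

where $\pi$ may depend on the arm set, $B$ and $\lambda$. An **extended ledger algorithm** is a rule $a_{t+1}=\pi(t,R_t,C_t,\omega)$, which also sees the round number and a random seed $\omega$ independent of the bandit's randomness. Our upper bounds use ledger algorithms, and our lower bounds hold for extended ones. Logarithms are natural, and $x_+=\max\{x,0\}$.

### 3.2. Algorithm

Set $b_j=4^{-j}B$ for $j\ge0$. For $j\ge1$, set

$$L_j=j+\log K,\qquad \epsilon_j=4\sqrt{KL_j/b_j},\qquad A_j=20\,b_j\epsilon_j. \tag{1}$$

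*Epoch $j$* is the period in which the total cost lies in $(b_j,b_{j-1}]$. Epochs are thus numbered backwards, and epoch 1 is the last.

---

**Algorithm 1** The Ledger-UCB Algorithm (Input: $K,B,\lambda$)

At each round, given the current totals $(R,C)$ with $C\le B$:

1. If $C=0$, pull arm 1. Otherwise perform Steps 2 and 3.
2. Find $j\ge 1$ with $b_j<C\le b_{j-1}$, and compute $U=(\lambda R+A_j)/C$.
3. Pull arm $1+\big(\lfloor KU/\epsilon_j\rfloor \bmod K\big)$.

---

Step 3 cuts the range of $U$ into bands of width $\epsilon_j/K$ and labels them cyclically by the arms. Pulling arm $i$ moves $U$ toward $\lambda\mu_i^r/\mu_i^c$. The index therefore sinks through the band of an arm that cannot sustain it, and the next arm is tried. The band of an arm that can sustain it pushes it back up and acts as a floor. The best arm owns a band in every period of length $\epsilon_j$, so there is a floor just below the best ratio. Each new epoch lifts the index and refines the bands.

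### 3.3. Regret Analysis

Let $i^*$ maximize $\mu_i^r/\mu_i^c$, and let $\gamma\le1/\lambda$ be the maximum. We begin with a variant of Lemma 1 of Xia et al. (2015), which also holds for the arm sets of Section 4.

**Lemma 1** *We have $\gamma B\le R^*\le\gamma(B+1)$. Every algorithm satisfies*

$$\mathrm{Regret}\ge\mathbb E\sum_{t\le T}(\gamma\mu^c_{a_t}-\mu^r_{a_t})-\gamma .$$

**Proof** The arm $a_t$ and the event $\{T\ge t\}$ are determined before the $t$-th outcome. Hence $\mathbb E R_T=\mathbb E\sum_{t\le T}\mu^r_{a_t}$ and $\mathbb E C_T=\mathbb E\sum_{t\le T}\mu^c_{a_t}$. The total cost never exceeds $B+1$, so $\mathbb ET<\infty$ and $B<C_T\le B+1$. All the claims follow from

$$\mathbb ER_T=\gamma\,\mathbb EC_T-\mathbb E\sum_{t\le T}(\gamma\mu^c_{a_t}-\mu^r_{a_t}),$$

where the summands are nonnegative and vanish for $a_t=i^*$. ■

We will show that $\lambda\,\mathrm{Regret}\le8B\epsilon_1$ for Ledger-UCB. If $\epsilon_1>1$, this follows from $\lambda R^*\le B+1$. So assume $\epsilon_1\le1$, and let $J$ be the largest $j$ with $\epsilon_j\le1$. Define

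$$g=\lambda\gamma\le1,\qquad \tau_j=\min\{t:C_t>b_j\},\qquad U_j(t)=\frac{\lambda R_t+A_j}{C_t}.$$

Epoch $j$ runs from time $\tau_j$ to time $\tau_{j-1}$, and $\tau_0=T$. We have $1\le L_{j+1}/L_j\le16/9$ for $j\ge 1$, and $b_j\ge16$ for $j\le J$. Therefore

$$2\le\frac{\epsilon_{j+1}}{\epsilon_j}\le\frac83,\quad \frac{A_j}{A_{j+1}}\ge\frac32\quad(j\ge1),\qquad C_{\tau_j}\le\frac54b_j\quad(0\le j\le J). \tag{2}$$

A *floor* of epoch $j$ is a point $u\in[0,g-\epsilon_j]$ of the lattice $(i^*-1)\epsilon_j/K+\epsilon_j\mathbb Z$. During the epoch, arm $i^*$ is pulled whenever the index lies in $[u,u+\epsilon_j/K)$. The floor $u$ is *broken* if $U_j(\tau_j)\ge u+\epsilon_j/K$ and $U_j(\tau_{j-1})<u$. Let $N_j$ be the number of broken floors of epoch $j$.

**Lemma 2** *For $1\le j\le J$, we have $\mathbb EN_j\le6^{-j}$.*

**Proof** We drop the subscript $j$ from $b,\epsilon,L$, and put $w=\epsilon b/K=16L/\epsilon\ge16$. Let $u$ be the $m$-th highest floor, so that $m\epsilon\le g-u<(m+1)\epsilon$.

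Draw the successive outcomes $(r'_n,c'_n)_{n\ge1}$ of arm $i^*$ in advance, as an i.i.d. sequence. Define

$$S_n=\sum_{k\le n}(\lambda r'_k-uc'_k),\qquad \nu=\min\Big\{n:\sum_{k\le n}c'_k>4b\Big\}.$$

For every $v\in[0,1]$,

$$\mathbb E(\lambda r'_1-vc'_1)^2\le\mathbb E[\lambda r'_1+c'_1]\le2\mu^c_{i^*}. \tag{3}$$

($\mathcal S$1) *If $u$ is broken, then $S_n-S_{n'}>w-1$ for some $n<n'\le\nu$.*

Let $t\le\tau_{j-1}$ be the first time after $\tau_j$ with $U_j(t)<u$. Let $s$ be the last time in $[\tau_j,t)$ with $U_j(s)\ge u+\epsilon/K$. The process

$$Z_k=\lambda R_k+A_j-uC_k=C_k(U_j(k)-u)$$

satisfies $Z_s\ge w$, $Z_{s+1}\ge w-1$ and $Z_t<0$. At times $s+1,\dots,t-1$ the index lies in $[u,u+\epsilon/K)$, so rounds $s+2,\dots,t$ all pull $i^*$. Thus $Z_t-Z_{s+1}=S_{n'}-S_n$ for some $n<n'$. Finally, $n'\le\nu$ because $C_{t-1}\le4b$.

($\mathcal S$2) *We have $\mathbb P(S_n\le-w/2\text{ for some }n)\le e^{-4mL}$.*

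This is Lundberg's classical argument. Let $\beta=(g-u)/2$. By (3) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-\beta S_1}\le1-\beta(g-u)\mu^c_{i^*}+2\beta^2\mu^c_{i^*}=1.$$

So $e^{-\beta S_n}$ is a nonnegative supermartingale. The maximal inequality bounds the probability by $e^{-\beta w/2}\le e^{-m\epsilon^2b/(4K)}=e^{-4mL}$.

($\mathcal S$3) *We have $\mathbb E\max_{n\le\nu}S_n\le11m\epsilon b$.*

The process $M_n=\sum_{k\le n}(\lambda r'_k-gc'_k)$ is a martingale. By (3) and Wald's identities, $\mathbb EM_\nu^2\le2\mu^c_{i^*}\mathbb E\nu\le2(4b+1)\le10b$. Doob's inequality gives $\mathbb E\max_{n\le\nu}M_n\le2\sqrt{10b}$, which is at most $\epsilon b$ because $KL\ge3$. The claim follows since, for $n\le\nu$,

$$S_n-M_n\le(g-u)(4b+1)\le5(m+1)\epsilon b.$$

($\mathcal S$4) *Bound $\mathbb EN_j$.*

For $k\ge0$, let $\sigma_k=\min\{n\ge0:S_n\ge kw/4\}$. Given $n<n'$ as in ($\mathcal S$1), take $k=\lfloor(4/w)\max_{l\le n}S_l\rfloor$. Then $\sigma_k\le n<\nu$ and $S_{\sigma_k}>S_n-w/4$, so $S_{n'}\le S_{\sigma_k}-w/2$. By the strong Markov property, ($\mathcal S$2) and ($\mathcal S$3),

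$$\mathbb P(u\text{ is broken})\le e^{-4mL}\sum_{k\ge0}\mathbb P(\sigma_k<\nu)\le e^{-4mL}\Big(1+\frac{44m\epsilon b}{w}\Big)\le45mKe^{-4mL}.$$

Summing over $m\ge1$ gives $\mathbb EN_j\le46K^{-3}e^{-4j}\le6^{-j}$. ■

We now follow the deficit $D_j=(g-U_j(\tau_j))_+$ through the epochs. Since $\epsilon_{J+1}>1$, (2) gives $\epsilon_J>3/8$ and $U_J(\tau_J)\ge16\epsilon_J>1$. Hence $D_J=0$.

In epoch $j$, every lattice point in $(U_j(\tau_{j-1}),\,g-D_j-\epsilon_j]$ is a broken floor. This interval is therefore empty or shorter than $(N_j+1)\epsilon_j$, so

$$U_j(\tau_{j-1})\ge g-D_j-(N_j+2)\epsilon_j. \tag{4}$$

For $2\le j\le J$, (2) shows that the change of epoch lifts the index by

$$U_{j-1}(\tau_{j-1})-U_j(\tau_{j-1})=\frac{A_{j-1}-A_j}{C_{\tau_{j-1}}}\ge\frac{10b_j\epsilon_j}{5b_j}=2\epsilon_j.$$

Thus $D_{j-1}\le D_j+N_j\epsilon_j$. Iterating this, and then using (4) with $j=1$, Lemma 2 and $\epsilon_j\le3^{j-1}\epsilon_1$, we get

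$$\mathbb E\,U_1(T)\ge g-2\epsilon_1-\sum_{j=1}^J\epsilon_j\mathbb EN_j\ge g-\frac73\epsilon_1.$$

Finally, $\lambda R_T=C_TU_1(T)-A_1\ge BU_1(T)-5B\epsilon_1$. By Lemma 1, $\lambda\,\mathrm{Regret}\le1+\frac{22}3B\epsilon_1$. This is at most $8B\epsilon_1$, because $B\epsilon_1=8\sqrt{KB\log(eK)}\ge8$. We have proved the following theorem.

**Theorem 3** *For all $K\ge2$, $B\ge1$ and $\lambda\in(0,1]$, the regret of Ledger-UCB on every bandit is at most*

$$\frac{64}{\lambda}\sqrt{KB\log(eK)}.$$

### 3.4. Lower Bound

We first analyze a game in which the ledger is a count of losses. Fix $0<\Delta\le\theta\le1/4$ and an integer $n$ with $\theta n\ge1$. Let $\mathcal A_1,\dots,\mathcal A_K$ be disjoint subsets of an arm set $\mathcal A$, with $K\ge2$. For each $i$, let $\delta_i:\mathcal A\to[0,1-\theta]$ satisfy $\delta_i\ge\Delta$ outside $\mathcal A_i$.

A *table* assigns an arm $a(t,x)$ to each pair of integers $0\le t<n$, $x\ge0$. Under $\mathbb P_i$, the count $X_t$ is the Markov chain with $X_0=0$ that increases by one with probability $\theta+\delta_i(a(t,X_t))$ and otherwise stays put. Define

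$$\rho_i=\mathbb E_i\sum_{t<n}\delta_i(a(t,X_t)),\qquad \rho=\frac1K\sum_{i=1}^K\rho_i.$$

**Lemma 4** *Every table satisfies*

$$8\rho+2\sqrt{\theta n}\ge\frac1{48}\min\big\{\Delta n,\sqrt{\theta nK\log K}\big\}. \tag{5}$$

*If $\Delta=\theta$, then also $\rho\ge\frac1{1920}\min\{\theta n,\sqrt{\theta nK\log K}\}$.*

**Proof** Generate the increments from independent uniform variables. We can then write $X_t=X_t^0+X_t^+$, where $X^0$ is a Bernoulli($\theta$) random walk, $X^+$ is nondecreasing from zero, and $\mathbb E_iX_n^+=\rho_i$. Put

$$W=8\rho+2\sqrt{\theta n},\qquad z=W/\sqrt{\theta n}\ge2,\qquad\Lambda=\log(1+z)>1.$$

Sums over $(t,x)$ below range over $0\le t<n$ and $x\ge0$.

($\mathcal S$1) *Choose an instance that has little room.*

The window $\{(t,x):|x-\theta t|\le W\}$ contains at most $3nW$ pairs, and at least $K/2$ indices satisfy $\rho_i\le2\rho$. Since the sets $\mathcal A_i$ are disjoint, for one of these indices the set

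$$H=\{(t,x):|x-\theta t|\le W,\ a(t,x)\in\mathcal A_i\}$$

has $|H|\le6nW/K$. Fix this $i$.

By Markov's inequality, $\mathbb P_i(X_n^+>8\rho)\le1/4$. By Kolmogorov's inequality, $\mathbb P_i(\max_{t\le n}|X_t^0-\theta t|>2\sqrt{\theta n})\le1/4$. So the event $E=\{|X_t-\theta t|\le W\text{ for all }t\le n\}$ has probability at least $1/2$. Let $\mathbb Q$ be the law of $(X_t)_{t\le n}$ conditioned on $E$. Then $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_i)\le\log2<1$.

($\mathcal S$2) *Bound the effect of the conditioning.*

Define

$$f_t(x)=\mathbb Q(X_t=x),\quad q_t(x)=\mathbb Q(X_{t+1}=x+1\mid X_t=x),\quad p_t(x)=\theta+\Delta\mathbf 1\{(t,x)\notin H\},$$

with $q_t(x)=0$ when $f_t(x)=0$. Write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. The chain rule and convexity give

$$\sum_{t,x}f_t(x)\,\mathrm{kl}\big(q_t(x),\theta+\delta_i(a(t,x))\big)\le1.$$

If $f_t(x)>0$, then $(t,x)$ is in the window, so $p_t(x)\le\theta+\delta_i(a(t,x))$. Moreover, for $q\le p\le p'$ with $p\le2\theta$,

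$$\mathrm{kl}(q,p')=\int_q^{p'}\frac{v-q}{v(1-v)}\,dv\ge\frac{(p-q)^2}{4\theta}.$$

Since $\sum_{t,x}f_t(x)=n$, the Cauchy–Schwarz inequality yields

$$\sum_{t,x}f_t(x)\,(p_t(x)-q_t(x))_+\le2\sqrt{\theta n}. \tag{6}$$

($\mathcal S$3) *Compute the increments of a potential.*

Let $F_t(x)=\mathbb Q(X_t\ge x)$, and define

$$\Psi_t=\sum_{x\ge1}\log(1+zF_t(x)),\qquad h_t(x)=\log\frac{1+zF_t(x)}{1+zF_t(x+1)}\ge0.$$

Then $\Psi_0=0$, and $\Psi_n\le(\theta n+W)\Lambda$ because $X_n\le\theta n+W$ under $\mathbb Q$. Also, $\sum_{x\ge0}h_t(x)=\Lambda$ and $e^{h_t(x)}-1\le zf_t(x)$.

Let $\phi(q,h)=\log(1+q(e^h-1))$. Since $F_{t+1}(x+1)=F_t(x+1)+q_t(x)f_t(x)$, we have the identity

$$\Psi_{t+1}-\Psi_t=\sum_{x\ge0}\phi(q_t(x),h_t(x)).$$

Because $0\le\partial\phi/\partial q\le e^h-1$, (6) allows us to replace $q_t$ by $p_t$:

$$\sum_{t,x}\phi(p_t(x),h_t(x))\le\Psi_n+2z\sqrt{\theta n}\le\theta n\Lambda+3W\Lambda. \tag{7}$$

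The function $\phi(p,\cdot)$ is the log-moment generating function of Bernoulli($p$). It is convex, and $\phi(p,h)\ge ph$. For $h\in[0,1]$, the second derivative of $\phi(\theta,\cdot)$ is $v(1-v)$ with $v=\theta e^h/(1-\theta+\theta e^h)\in[\theta,1/2]$, so it is at least $\theta/2$. Together with convexity, this gives

$$\phi(\theta,h)\ge\theta h+\frac\theta4\min\{h^2,h\}\qquad(h\ge0).$$

Substituting these bounds in (7) and cancelling $\theta\sum_{t,x}h_t(x)=\theta n\Lambda$, we obtain

$$\Delta\sum_{(t,x)\notin H}h_t(x)+\frac\theta4\sum_{(t,x)\in H}\min\{h_t(x)^2,h_t(x)\}\le3W\Lambda. \tag{8}$$

($\mathcal S$4) *Prove (5).*

We may assume $W<\Delta n/48$. By (8), the sum of $h_t(x)$ outside $H$ is at most $n\Lambda/2$, so the sum over $H$ is at least $n\Lambda/2$. Let $s=\min\{1,K\Lambda/(6W)\}$. Since $\min\{h^2,h\}\ge sh-s^2/4$,

$$\sum_{(t,x)\in H}\min\{h_t(x)^2,h_t(x)\}\ge\frac{sn\Lambda}2-\frac{s^2}4\cdot\frac{6nW}K\ge\frac{sn\Lambda}4.$$

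Now (8) gives $s\theta n\le48W<\theta n$. Hence $s=K\Lambda/(6W)$, and so $z^2\ge K\Lambda/288$. In particular $z^2\ge K/288$, which implies

$$\Lambda\ge\max\Big\{1,\frac12\log\frac K{288}\Big\}\ge\frac{\log K}8.$$

Therefore $z^2\ge(K\log K)/48^2$, which proves (5).

($\mathcal S$5) *Remove the additive term when $\Delta=\theta$.*

Take any $i\ne k$, and run independent chains $X$ under $\mathbb P_i$ and $\tilde X$ under $\mathbb P_k$. Let $e_t=\delta_i(a(t,X_t))+\delta_k(a(t,\tilde X_t))$.

If $X_t\ne\tilde X_t$, the conditional expected increase of $|X_t-\tilde X_t|$ is at most $e_t$. If $X_t=\tilde X_t$, it is at most $2\theta+e_t$. In this case both chains use the same arm, so $e_t\ge\theta$ and the increase is at most $3e_t$. Summing gives $\mathbb E|X_n-\tilde X_n|\le3(\rho_i+\rho_k)$. Thus $Y=X_n^0-\tilde X_n^0$ satisfies $\mathbb E|Y|\le4(\rho_i+\rho_k)$.

The variable $Y$ is a sum of independent symmetric $\{-1,0,1\}$-valued variables, with variance $v=2n\theta(1-\theta)\ge\theta n\ge1$. So $\mathbb EY^4\le v+3v^2\le4v^2$, and Hölder's inequality gives

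$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{\theta n}/2.$$

Averaging over pairs gives $\sqrt{\theta n}\le16\rho$. Hence $W\le40\rho$, and the second claim follows from (5). ■

We now embed this game in a budgeted bandit. Let $\theta=\min\{\lambda,1/4\}$, $\mathcal A_i=\{i\}$ and $\delta_i(a)=\theta\mathbf 1\{a\ne i\}$. In the $i$-th bandit, a pull of arm $a$ draws $\xi\sim\mathrm{Bernoulli}(\theta+\delta_i(a))$ and independent uniform variables $V,V'$ on $[0,1]$. The reward-cost pair is

$$\big(V,\ (1-\lambda)\xi+\lambda V'\big)\qquad\text{if }\lambda\le1/4, \tag{9}$$

$$\big((1-\xi+V)/2,\ \lambda+(1-\lambda)V'\big)\qquad\text{if }\lambda>1/4. \tag{10}$$

In both cases, all expected costs are at least $\lambda$, arm $i$ is optimal, and every other arm has ratio at most $4\gamma/5$. The quantity $\gamma\mu_a^c-\mu_a^r$ equals $\gamma(1-\lambda)\delta_i(a)$ in (9), where $\gamma\ge1/(3\lambda)$, and it equals $\delta_i(a)/2$ in (10). So it is always at least $\delta_i(a)/(8\lambda)$.

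Take an extended ledger algorithm, and let it continue with arm 1 once the budget is exhausted. Condition on its seed and on the variables $V,V'$ of all rounds. Then $(R_t,C_t)$ is a function of $t$ and $X_t=\xi_1+\dots+\xi_t$, and this function does not depend on $i$. The algorithm is therefore a table.

Let $B\ge8$ and $n=\lfloor B/(5\theta)\rfloor$, so that $B/6\le\theta n\le B/5$. Applying Lemma 4 and averaging over the conditioning gives

$$\bar\rho:=\frac1K\sum_i\mathbb E_i\sum_{t=1}^n\delta_i(a_t)\ge\frac{\min\{B,\sqrt{KB\log K}\}}{11520}.$$

In (10), $T\ge n$ always. In (9), $C_n$ is dominated by a sum of independent $[0,1]$-valued variables whose mean, and hence variance, is at most $B/2$. Chebyshev's inequality gives $\mathbb P_i(T<n)\le2/B$. So the rounds after $T$ contribute at most $2\theta n/B\le1$ to $\bar\rho$.

By Lemma 1, the average regret is at least $(\bar\rho-9)/(8\lambda)$. Since $\min\{B,\sqrt{KB\log K}\}\ge\sqrt B$, we have $\bar\rho\ge18$ once $B$ exceeds an absolute constant. This proves the following theorem.

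**Theorem 5** *There are absolute constants $\kappa,B_0>0$ such that the following holds for all $K\ge2$, $\lambda\in(0,1]$ and $B\ge B_0$. On at least one of the $K$ bandits defined by (9)–(10), any given extended ledger algorithm has*

$$\mathrm{Regret}\ge\frac\kappa\lambda\min\big\{B,\sqrt{KB\log K}\big\}.$$

We make the following remarks on the two theorems.

- Together with the trivial bound $\mathrm{Regret}\le2B/\lambda$, they determine the minimax regret of ledger algorithms up to absolute constants for $B\ge B_0$. A clock and randomization change it by at most a constant factor.
- The hard bandits do not depend on $B$, differ only in the names of the arms, and have densities when $\lambda<1$. Budget-UCB has regret $O(\log B)$ on them. Its statistical records are thus needed for logarithmic regret, but not for regret of order $\sqrt B$.
- The case $\lambda=1$ is the classical bandit problem, with a player who sees only the time and the total winnings. For $B\ge\max\{B_0,K\log K\}$, this restriction multiplies the minimax regret by $\Theta(\sqrt{\log K})$.
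- When $\mathrm{OPT}$ is of order $B/\lambda$, Theorem 3 matches the rate of Badanidiyuru et al. (2013), with no logarithm of $B$ or of the number of rounds. Their bound is better when $\mathrm{OPT}$ is much smaller.

## 4. Budgeted Linear Bandits with Only a Ledger

### 4.1. Problem Formulation of the Linear Setting

The arms now form a known compact set $\mathcal K\subset\mathbb R^d$ with $d\ge3$. Outcomes lie in $[0,1]^2$. Arm $x$ has expected reward $x^\top\mu^r$ and expected cost $x^\top\mu^c\ge\lambda$, for unknown $\mu^r,\mu^c\in\mathbb R^d$. Ledger algorithms, the regret and the best ratio $\gamma$ are defined as before. We assume $B\ge3$ and put

$$\eta=\Big(\frac{\log B}B\Big)^{\frac1{d+2}},\qquad \Phi=B^{\frac d{d+2}}(\log B)^{\frac2{d+2}}=B\eta^2=\sqrt{\eta^{-(d-2)}B\log B}. \tag{11}$$

Constants in $O_d$ and $\Omega_d$ depend only on $d$.

### 4.2. Algorithm

The ratio of an arm depends only on its direction. We therefore take a cross-section of the cone generated by $\mathcal K$, and discretize it by the method of Dudley (1974) and Bronshtein and Ivanov (1975).

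---

**Algorithm 2** The Linear Ledger-UCB Algorithm (Input: $\mathcal K,B,\lambda$)

1. Choose any $\mu_0$ with $\lambda\le x^\top\mu_0\le1$ on $\mathcal K$. Write $\hat x=x/(x^\top\mu_0)$ and $\mathcal D=\mathrm{conv}\{\hat x:x\in\mathcal K\}$. Let $k\le d-1$ be the dimension of $\mathcal D$. If $k=0$, always pull one fixed arm.
2. Choose affine coordinates in which $\mathcal D\subset\mathbb R^k$ lies between the origin-centered balls of radii $1/k$ and $1$.
3. Take an $\eta$-net of size $O_d(\eta^{-(k-1)})$ of the sphere of radius 2, and project each net point to its nearest point in $\mathcal D$.
4. Write each projection as a convex combination of at most $d$ points $\hat x$. Let $\mathcal K'$ be the set of all arms used.
5. Run Algorithm 1 on $\mathcal K'$, listing an arm twice if there is only one.

---

A vector $\mu_0$ exists because $\mu^c$ is one, and choosing it requires only $\mathcal K$ and $\lambda$. Steps 2 and 4 are possible by the theorems of John and Carathéodory. Steps 1–4 use no observations, so Algorithm 2 is a ledger algorithm.

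### 4.3. Regret Analysis

If $k=0$, every arm has ratio $\gamma$ and the regret is at most $\gamma$. Assume from now on that $k\ge1$.

**Lemma 6** *For every bandit on $\mathcal K$, some arm in $\mathcal K'$ has ratio at least $\gamma-d\eta^2/\lambda^3$.*

**Proof** On $\mathcal D$, the function $\ell(y)=y^\top(\gamma\mu^c-\mu^r)$ takes values in $[0,\lambda^{-2}]$ and vanishes at some point $y^*$. In the coordinates of Step 2 it is affine, with $\|\nabla\ell\|\le d/\lambda^2$. If $\nabla\ell=0$, every arm is optimal.

Otherwise let $v=-\nabla\ell/\|\nabla\ell\|$. The ray from $y^*$ in direction $v$ meets the sphere of radius 2 at a point $p=y^*+sv$ with $s\ge1$. Let $p'$ be a net point within $\eta$ of $p$, and let $y'$ be its projection. Since $\langle p'-y',y^*-y'\rangle\le0$,

$$s\langle v,y^*-y'\rangle=\langle p-y^*,y^*-y'\rangle\le\eta\|y^*-y'\|-\|y^*-y'\|^2\le\eta^2/4.$$

Hence $\ell(y')=\|\nabla\ell\|\langle v,y^*-y'\rangle\le d\eta^2/\lambda^2$. One of the arms $x$ representing $y'$ has $\ell(\hat x)\le\ell(y')$. Its ratio falls short of $\gamma$ by $\ell(\hat x)\,x^\top\mu_0/x^\top\mu^c\le d\eta^2/\lambda^3$. ■

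The rest of the analysis has two steps.

($\mathcal S$1) *The upper bound.* Algorithm 2 uses $K=O_d(\eta^{-(d-2)})$ arms, so $\log(eK)=O_d(\log B)$. By Lemmas 1 and 6, restricting to $\mathcal K'$ lowers $R^*$ by at most $1/\lambda+Bd\eta^2/\lambda^3$. Theorem 3 and (11) give

$$\mathrm{Regret}\le\frac1\lambda+\frac{Bd\eta^2}{\lambda^3}+\frac{64}\lambda\sqrt{KB\log(eK)}=O_d(\lambda^{-3}\Phi).$$

($\mathcal S$2) *The lower bound.* Let

$$\mathcal K_d=\{(1,v):v\in\mathbb R^{d-1},\ \|v\|=1\}.$$

Choose $K=\Omega_d(\eta^{-(d-2)})$ unit vectors $v_1,\dots,v_K$ at mutual distance at least $2\eta$. The caps $\mathcal A_i=\{(1,v)\in\mathcal K_d:\|v-v_i\|<\eta\}$ are disjoint. Put

$$\theta=\frac14,\qquad\Delta=\frac{\eta^2}{16},\qquad\delta_i(1,v)=\frac{\|v-v_i\|^2}{16}=\frac{1-v^\top v_i}8.$$

Generate the outcomes by (10), whatever the value of $\lambda$. The expected reward $(5/4-\delta_i(x))/2$ and the expected cost $(1+\lambda)/2$ are linear in $x\in\mathcal K_d$, so these are budgeted linear bandits.

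Take $n=\lfloor B\rfloor$, so that $T>n$. As in Section 3.4, conditioning turns an extended ledger algorithm into a table. Since $d\ge3$, we have $\log K=\Omega_d(\log B)$ for large $B$. By (5) and (11),

$$8\bar\rho+\sqrt n\ge\frac1{48}\min\Big\{\frac{\eta^2n}{16},\frac12\sqrt{nK\log K}\Big\}=\Omega_d(\Phi).$$

By Lemma 1, the average regret is at least $\bar\rho/2-\gamma$, and here $\gamma\le5/4$. Since $\sqrt B=o(\Phi)$, we reach the following theorem.

**Theorem 7** *Let $d\ge3$ and $\lambda\in(0,1]$. On every compact arm set in $\mathbb R^d$, the regret of Algorithm 2 is*

$$O_d\big(\lambda^{-3}B^{d/(d+2)}(\log B)^{2/(d+2)}\big).$$

*Conversely, for all $B$ above a threshold depending only on $d$, every extended ledger algorithm for $\mathcal K_d$ has regret $\Omega_d\big(B^{d/(d+2)}(\log B)^{2/(d+2)}\big)$ on some bandit.*

In the hard bandits the cost does not depend on the arm. For fixed $d$ and $\lambda$, the confidence ball algorithm of Abbasi-Yadkori et al. (2011) therefore has regret $\tilde O(\sqrt B)$ on them. In the linear setting, giving up the statistical records thus changes the exponent of the worst-case regret.

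## 5. Conclusions and Future Work

We have determined the minimax regret of algorithms that act on the total reward and total cost alone. For $K$ arms it is $\Theta(\lambda^{-1}\min\{B,\sqrt{KB\log K}\})$, and constant gaps do not reduce it. For linear bandits with fixed $d\ge3$ and $\lambda$, it is $\Theta(B^{d/(d+2)}(\log B)^{2/(d+2)})$.

Several questions remain. First, Ledger-UCB uses $B$ and $\lambda$, and we do not know whether one rule achieves the same rate without them. Second, we have not optimized the dependence on $d$ and $\lambda$ in Theorem 7. Third, with several resources the ledger has more coordinates, and it would be interesting to know when they can serve as additional memory.
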